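\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Kinf}{\mathcal{K}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}

\begin{document}

\title{One-bit feedback costs only bounded regret\\ for upper confidence bound policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-armed bandits in which each pull returns a single bit, computed from the reward history of the pulled arm. For upper confidence bound (UCB) policies based on empirical means, Vial, Shakkottai, and Srikant showed that this restriction inflates regret by a factor of at most $1+o(1)$. We prove that the \emph{difference} between the one-bit and full-feedback regrets can be kept bounded, as can the expected absolute difference between the pull counts. One coding scheme achieves this for a class of policies that contains UCB1, KL-UCB, and empirical KL-UCB. Hence one bit per pull attains the optimal full-feedback regret constant for arbitrary $[0,1]$-valued rewards. For UCB1 tuned to the horizon, the extra regret is at most $85$ per arm, whatever the horizon and the reward distributions.
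\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, the learner is usually assumed to see each reward exactly. This fails when rewards are measured remotely and reported over a narrow link. Vial, Shakkottai, and Srikant \cite{vial} modeled such systems by a \emph{leader}, who selects one of $K$ arms in each round, and $K$ \emph{followers}, one per arm. The follower at the selected arm sees a reward in $[0,1]$ and answers with one bit, which may depend on all the rewards this follower has seen.

A solution consists of a \emph{message policy} $\pi^m$ for the followers and an \emph{arm policy} $\pi^a$ for the leader. Let $R_n(\pi^a,\pi^m)$ be its regret after $n$ rounds, and let $\tilde R_n(g)$ be the regret of a UCB policy $g$ that sees the rewards themselves. The main theorem of \cite{vial} covers a class of UCB policies that summarize each arm by its empirical mean and pull count. For each of them, it provides one-bit policies with
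\begin{equation}\label{eqOld}
\limsup_{n\to\infty} R_n(\pi^a,\pi^m)/\tilde R_n(g)\le 1 .
\end{equation}

Two questions remain. The first is whether the loss is bounded: \eqref{eqOld} allows it to diverge, and the explicit bounds in \cite{vial} with the correct leading term have remainders of order $(\log n)^{2/3}$. The second is whether one bit suffices for optimal policies. On $[0,1]$-valued rewards, optimal UCB policies use the whole empirical distribution, and \eqref{eqOld} does not apply to them. We answer both questions positively.

\subsection{Our contributions}

Our message policy $\pi^m$ (Section \ref{secMessage}) transmits running sums rather than quantized averages. It interleaves countably many of them, so that the leader always knows every power sum of an arm's rewards up to an error that does not grow with the number of pulls. It is deterministic and does not depend on $g$. Our arm policy $\pi^a(g)$ (Section \ref{secArm}) gives each arm the largest index that is compatible with its messages.

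The main result (Theorem \ref{thmMain}) concerns a class that includes \texttt{UCB1}, \texttt{KL-UCB}, \texttt{KL-UCB+}, anytime \texttt{MOSS}, and empirical \texttt{KL-UCB}. Let $T_k(n)$ and $\tilde T_k(n)$ count the pulls of arm $k$ with one-bit and full feedback, on the same rewards. We prove that, on each instance,
\begin{equation}\label{eqNew}
\sup_{n}\ \sum_{k=1}^K \E\big|T_k(n)-\tilde T_k(n)\big|<\infty ,
\qquad
\sup_n \big|R_n(\pi^a(g),\pi^m)-\tilde R_n(g)\big|<\infty .
\end{equation}
No one-bit scheme can improve the first bound to $o(1)$, even for \texttt{UCB1} (Proposition \ref{propSharp}). We also obtain three further results.
\begin{itemize}
\item A single one-bit scheme satisfies \eqref{eqOld} against \emph{every} consistent full-feedback policy, of UCB type or not (Corollary \ref{corOptimal}).
\item For every policy in the class of \cite{vial}, including those not covered by \eqref{eqNew}, the ratio bound \eqref{eqOld} can be replaced by $R_n-\tilde R_n\to-\infty$ (Corollary \ref{corOldClass}).
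\item The constants in \eqref{eqNew} depend on the instance. For \texttt{UCB1} tuned to the horizon, we prove $R_n\le\tilde R_n+85(K-1)$ for all horizons and all instances (Theorem \ref{thmUniform}).
\end{itemize}

\subsection{Related work}

The closest work is \cite{vial}, from which we take the model and the idea of decoding optimistically. Later schemes with one or a few bits per round match full-feedback regret bounds in order \cite{hanna,mitra}, in settings that include unbounded rewards and linear bandits. Other variants involve a noisy link \cite{mayekar}, one bit per batch \cite{lauBatch}, or best-arm identification \cite{lauQuantile,luong}. One can also replace each reward by a Bernoulli variable with the same mean \cite{agrawal}, but the leader is then limited to the Bernoulli regret constant. We know of no earlier one-bit scheme that satisfies \eqref{eqNew} or attains the lower bound of Burnetas and Katehakis \cite{burnetas} for general bounded rewards.

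The policies that we emulate come from \cite{auer,cappe,degenne,garivierCappe,switch}. With full feedback, the bound of \cite{burnetas} was attained by Honda and Takemura \cite{honda10,honda15}, and the upper bound in Corollary \ref{corOptimal} was obtained for a known horizon in \cite{switch}. Honda \cite{honda19} showed, for Bernoulli rewards, that the exploration level may be lowered by any multiple of the logarithm of the pull count. Corollary \ref{corOldClass} takes this idea further.

Each running sum in our code is sent by first-order sigma--delta modulation \cite{inose}. We compare pull counts with first passage times of a perturbed random walk, as in nonlinear renewal theory \cite{woodroofe}; see \cite{ren} for another application of that theory to UCB. The bound by symmetric means in Appendix \ref{appBurn} is borrowed from work on nonparametric tests of a mean \cite{gaffke,ming}.

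\section{Preliminaries}

\subsection{Formal definition of the setting}\label{secSetting}

Arm $k\in[K]=\{1,\dots,K\}$ has rewards $X_{k,1},X_{k,2},\dots$ with distribution $\nu_k$ on $[0,1]$ and mean $\mu_k$. All rewards are independent. Except in Theorem \ref{thmUniform}, we follow \cite{vial} and assume $0<\mu_K\le\dots\le\mu_2<\mu_1<1$. Set $\Delta_k=\mu_1-\mu_k$.

A \emph{history} is a vector $x\in[0,1]^s$, $s\in\N$. Its empirical distribution and mean are $\hat\nu_x$ and $\hat\mu_x$. An arm is in \emph{state} $s$ when it has been pulled $s$ times. The history of arm $k$ is then $H_{k,s}=(X_{k,1},\dots,X_{k,s})$, for which we write $\hat\nu_{k,s}$ and $\hat\mu_{k,s}$.

In round $t$, the leader chooses an arm $A_t$ as a function of the bits received so far. If this is the $s$-th pull of arm $k$, it receives a bit $M_{k,s}$ computed from $H_{k,s}$. (The model lets this bit depend on $t$ as well, but our scheme does not use this.) With $T_k(n)$ the number of pulls of $k$ in the first $n$ rounds, the regret is
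\[
R_n(\pi^a,\pi^m)=\sum_{k=2}^K\Delta_k\,\E T_k(n).
\]

A \emph{decision function} $g=\{g_t\}_{t\in\N}$ assigns an index $g_t(x)$ to each round and history. The corresponding full-feedback policy pulls arm $t$ in round $t\le K$, and afterwards pulls
\[
\tilde A_t=\argmax_{k\in[K]} g_t\big(H_{k,\tilde T_k(t-1)}\big).
\]
Its pull counts and regret are $\tilde T_k(n)$ and $\tilde R_n(g)$. Ties are broken by any fixed rule, and both games use the same array $\{X_{k,s}\}$. Unspecified constants, and thresholds for ``large $n$'', may depend on $g$ and $\nu_1,\dots,\nu_K$, but never on time or on the realized rewards.

\subsection{Upper confidence bound (UCB) policies}

Let $\mu(\nu)$ be the mean of $\nu$, and let $d(p,q)$ be the Kullback--Leibler divergence between Bernoulli distributions. For $y\in[0,1)$, define
\begin{equation}\label{eqKinf}
\Kinf(\nu,y)=\max_{\lambda\in[0,1]}\int\log\Big(1-\lambda+\lambda\frac{1-z}{1-y}\Big)\,\nu(dz),
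\end{equation}
and set $\Kinf(\nu,y)=\infty$ for $y\ge1$. For $y\in(0,1)$, this is the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean above $y$ \cite{honda10,switch}. A full-feedback policy $\pi$ is \emph{consistent} if its regret $\tilde R_n(\pi)$ is $o(n^\alpha)$ for all $\alpha>0$ on every instance with rewards in $[0,1]$. By \cite{burnetas}, every consistent policy satisfies
\begin{equation}\label{eqBK}
\liminf_{n\to\infty}\frac{\tilde R_n(\pi)}{\log n}\ge\sum_{k=2}^K\frac{\Delta_k}{\Kinf(\nu_k,\mu_1)} .
\end{equation}

We consider decision functions that invert a measurable divergence $D$. For $x\in[0,1]^s$,
\begin{equation}\label{eqIndex}
g_t(x)=\sup\{y\ge0: sD(\hat\nu_x,y)\le\ell(t,s)\},\qquad \ell(t,s)=\big(\log f(t)-h(s)\big)^+ .
\end{equation}
Our first assumption concerns the exploration level. It implies $\log t-O(1)\le\log f(t)\le O(\log t)$.

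\begin{ass}\label{assExplore}
$f:\N\to(0,\infty)$ and $h:\N\to[0,\infty)$ are nondecreasing, $\inf_t f(t)/t>0$, $\sup_t f(2t)/f(t)<\infty$, and $h(s)=o(s)$.
\end{ass}

The second places $D$ between a quadratic and $\Kinf$.

\begin{ass}\label{assDiv}
$D(\nu,y)$ is nondecreasing in $y$, and $c_0((y-\mu(\nu))^+)^2\le D(\nu,y)\le\Kinf(\nu,y)$ for some $c_0>0$. For each $y_0<1$, $D(\nu,\cdot)$ is Lipschitz on $[0,y_0]$, uniformly in $\nu$.
\end{ass}

The third says that $D$ has a supporting hyperplane that approximates it well on samples.

\begin{defn}
A function $\phi$ on $[0,1]$ is \emph{admissible} if $\phi(z)=\sum_{j\ge0}a_jz^j$ with $\sum_j j^2|a_j|<\infty$, or if $\phi(z)=\log\frac{1-z}{1-y}$ for some $y\in(0,1)$.
\end{defn}

\begin{ass}\label{assLin}
Whenever $0<\mu(\nu)<y<1$, there is an admissible $\phi$ with $\int e^{-\phi}d\nu<\infty$ such that $D(\nu',y)\ge\int\phi\,d\nu'$ for all $\nu'$, with equality at $\nu'=\nu$. Moreover, if $X_1,X_2,\dots$ are i.i.d.\ from $\nu$, with empirical distributions $\hat\nu_s$, then
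\[
\sup_{m\in\N}\ \E\max_{m\le s\le2m}\xi_s<\infty,\qquad\text{where }\ \xi_s=sD(\hat\nu_s,y)-\sum_{i=1}^s\phi(X_i)\ge0 .
\]
\end{ass}

The last assumption serves only to make our upper and lower bounds meet.

\begin{ass}\label{assSlow}
$\sup_s\,(h(2s)-h(s))<\infty$.
\end{ass}

For the examples, let $D^{\mathrm{Ber}}(\nu,y)$ equal $\infty$ if $y\ge1$, $d(\mu(\nu),y)$ if $\mu(\nu)<y<1$, and $0$ otherwise.

\begin{prop}\label{propExamples}
The following policies satisfy Assumptions \ref{assExplore}--\ref{assSlow}.
\begin{center}\upshape\small
\begin{tabular}{llll}
\hline
Policy & $D(\nu,y)$ & $f(t)$ & $h(s)$\\ \hline
\texttt{UCB1} & $\frac12((y-\mu(\nu))^+)^2$ & $t$ & $0$\\
Anytime \texttt{MOSS} & $c_0((y-\mu(\nu))^+)^2$, $0<c_0\le2$ & $t/K$ & $\log s$\\
\texttt{KL-UCB} & $D^{\mathrm{Ber}}(\nu,y)$ & $t$ or $1+t\log^2t$ & $0$\\
\texttt{KL-UCB+} & $D^{\mathrm{Ber}}(\nu,y)$ & $t$ & $\log s$\\
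Empirical \texttt{KL-UCB} & $\Kinf(\nu,y)$ & $t$ or $1+t\log^2t$ & $0$\\
Empirical \texttt{KL-UCB+} & $\Kinf(\nu,y)$ & $t$ & $\log s$\\ \hline
\end{tabular}
\end{center}
Also, if $\mu(\nu)<y<1$, then $\Kinf(\nu,y)\ge d(\mu(\nu),y)$, strictly so unless $\nu$ is Bernoulli.
\end{prop}
\begin{proof}
See Appendix \ref{appExamples}.
\end{proof}

\section{Algorithm}

\subsection{Message policy}\label{secMessage}

Suppose first that the leader needs only the sum of the rewards. Both agents keep a counter. The follower sends $1$ when the sum exceeds the counter, and each $1$ raises the counter by one unit. Rounding errors are carried forward, so the counter is always within one unit of the sum.

The same rule works if only one bit in every $p$ is available, provided each $1$ raises the counter by $p$. A follower can therefore run infinitely many \emph{channels} at once, with decreasing rates. We devote one channel to each power of the reward.

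Powers do not suffice for \eqref{eqKinf}, whose integrand is unbounded when $\lambda=1$. We therefore add channels for multiples of $\log\frac1{1-z}$. Their counters can fall behind, but every $0$ certifies that the counter has caught up.

\subsubsection{Formal definition}

For $j\in\N$, let
\[
\psi_{2j-1}(z)=z^j,\qquad \psi_{2j}(z)=\frac1j\log\frac1{1-z}\in[0,\infty].
\]
For $q\in\N$, put $a=\floor{\log_2q}$ and $p_q=2^{2a+1}\le2q^2$. The \emph{slots} of channel $q$ are the $s\in\N$ with
\[
s\equiv 2^a\big(2(q-2^a)+1\big)\pmod{p_q}.
\]
Writing $s$ as $2^a$ times an odd number shows that each $s$ is a slot of exactly one channel.

Given rewards $x_1,x_2,\dots$, let $\Psi_q(s)=\sum_{i\le s}\psi_q(x_i)$. Let $Q_q(s)$ be $p_q$ times the number of ones sent in slots of channel $q$ up to and including $s$. The message policy $\pi^m$ sends
\begin{equation}\label{eqMessage}
M_s=1\big(\Psi_q(s)>Q_q(s-1)\big)\qquad\text{if $s$ is a slot of channel $q$}.
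\end{equation}
We write $x\sim x'$ if two histories have the same length and produce the same messages. The following guarantee holds for every reward sequence.

\begin{prop}\label{propCode}
(a) If $x\sim x'$, then $|\sum_i x_i^j-\sum_i(x_i')^j|\le4(2j-1)^2$ for all $j\in\N$.

(b) For each admissible $\phi$ there is $c\in\N$ with the following property. Let $W_r=\sum_{i\le r}\phi(x_i)$, and suppose that $s\ge c$ and $W_s=\max_{0\le r\le s}W_r$. Then there is $r\in(s-c,s]$ such that
\[
\sum_{i\le r}\phi(x_i')\ge W_s-c\qquad\text{for all }x'\sim(x_1,\dots,x_r).
\]
\end{prop}
\begin{proof}
See Appendix \ref{appCode}.
\end{proof}

\subsection{Arm policy}\label{secArm}

Define
\begin{equation}\label{eqDecode}
\bar g_t(x)=\sup\{g_t(x'):x'\sim x\}.
\end{equation}
This depends on $x$ only through its messages, so it is available to the leader. The arm policy $\pi^a(g)$ pulls arm $t$ in round $t\le K$, and afterwards pulls
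\[
A_t=\argmax_{k\in[K]}\bar g_t\big(H_{k,T_k(t-1)}\big).
\]

\begin{rem}
For the first four policies in Proposition \ref{propExamples}, one channel is enough. The follower sends $M_s=\ceil{x_1+\dots+x_s}-\ceil{x_1+\dots+x_{s-1}}$, and the leader runs $g$ unchanged on the bits. The bits form a history whose sum exceeds the true sum by an amount in $[0,1)$. Since $g$ is monotone in the mean and $\phi$ is affine for these policies, our proofs apply without change. For empirical \texttt{KL-UCB}, we make no claim about the cost of computing \eqref{eqDecode}.
\end{rem}

\section{Results}

We do not try to keep the two games synchronized round by round. Instead, we trap both pull counts of a suboptimal arm between the same two random variables, and show that the expectations of these variables differ by a constant. Section \ref{secUniform} uses a different coupling to obtain a constant that is free of the instance.

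\subsection{Bounded loss for general UCB-based policies}

In what follows, $N_k(t)$ and $U_k(t,s)$ stand for either the pair $\tilde T_k(t)$, $g_t(H_{k,s})$ or the pair $T_k(t)$, $\bar g_t(H_{k,s})$. We first show that the index of the best arm settles after a time of finite mean.

\begin{lem}\label{lemBurn}
Under Assumptions \ref{assExplore} and \ref{assDiv}, there are a constant $C_0\ge1$ and a random variable $\sigma>K$ with $\E\sigma<\infty$ such that, in both games,
\begin{gather}
N_k(t)\le\max\{\sigma,C_0\log t\}\qquad\text{for all $k\ge2$ and $t\in\N$},\label{eqBurnA}\\
|U_1(t,N_1(t-1))-\mu_1|<C_0t^{-1/3}\le\tfrac12\min\{\mu_1,1-\mu_1\}\qquad\text{for all }t\ge\sigma.\label{eqBurnB}
\end{gather}
\end{lem}
\begin{proof}
See Appendix \ref{appBurn}.
\end{proof}

Write $\kappa_k=D(\nu_k,\mu_1)\in(0,\infty)$ for $k\ge2$. The upper bound is as follows.

\begin{lem}\label{lemUpper}
Under Assumptions \ref{assExplore}--\ref{assLin}, there are $\gamma,C>0$ such that, for $k\ge2$ and large $n$,
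\[
\E\max\{T_k(n),\tilde T_k(n)\}\le\frac{\ell(n,\ceil{\gamma\log n})}{\kappa_k}+C .
\]
\end{lem}
\begin{proof}[Proof sketch]
Assumption \ref{assLin} bounds $sD(\hat\nu_{k,s},\mu_1)$ below by a random walk with drift $\kappa_k$. When the walk first exceeds the exploration level by a large constant, it is at a record value, so Proposition \ref{propCode}(b) applies. This gives a state in which every history compatible with the messages has a smaller index than arm $1$. Arm $k$ does not leave that state by time $n$. Appendix \ref{appUpper} contains the full proof.
\end{proof}

\begin{lem}\label{lemLower}
Under Assumptions \ref{assExplore}--\ref{assLin}, there is $C>0$ such that, for $k\ge2$ and large $n$,
\[
\E\min\{T_k(n),\tilde T_k(n)\}\ge\frac{\ell(\ceil{n/2},\ceil{C_0\log n})}{\kappa_k}-C .
\]
\end{lem}
\begin{proof}[Proof sketch]
Arm $1$ can be pulled late in the game only if $sD(\hat\nu_{k,s},\mu_1)$ has nearly reached the exploration level. This holds in both games because $\bar g\ge g$. At the first such state, the statistic exceeds the random walk by $O(1)$ in expectation, and Wald's identity gives the bound. Appendix \ref{appLower} contains the full proof.
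\end{proof}

\begin{thm}[Main result]\label{thmMain}
Let $g$ satisfy Assumptions \ref{assExplore}--\ref{assSlow}. There is a constant $C$ such that, for all $n\in\N$,
\[
\big|R_n(\pi^a(g),\pi^m)-\tilde R_n(g)\big|\le\sum_{k=1}^K\E\big|T_k(n)-\tilde T_k(n)\big|\le C .
\]
Moreover, both regrets equal $\big(\log f(n)-h(\ceil{\log n})\big)\sum_{k=2}^K\Delta_k/\kappa_k+O(1)$.
\end{thm}
\begin{proof}
By Assumptions \ref{assExplore} and \ref{assSlow}, the values of $\ell$ in Lemmas \ref{lemUpper} and \ref{lemLower} are both $\log f(n)-h(\ceil{\log n})+O(1)$. This gives the expansion. Subtracting the two lemmas bounds $\E|T_k(n)-\tilde T_k(n)|$ for $k\ge2$ and large $n$, and hence for all $n$. The term $k=1$ is at most the sum of the others, since the counts add up to $n$ in both games. The first inequality follows from $\Delta_k\le1$.
\end{proof}

Together with Proposition \ref{propExamples} and \eqref{eqBK}, the theorem shows that one bit suffices for asymptotic optimality.

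\begin{cor}\label{corOptimal}
Let $g^\star$ be empirical \texttt{KL-UCB+}. Then
\[
R_n(\pi^a(g^\star),\pi^m)=(\log n-\log\log n)\sum_{k=2}^K\frac{\Delta_k}{\Kinf(\nu_k,\mu_1)}+O(1).
\]
Hence $\limsup_n R_n(\pi^a(g^\star),\pi^m)/\tilde R_n(\pi)\le1$ for every consistent full-feedback policy $\pi$.
\end{cor}

We next return to the class of \cite{vial}, whose members need not have the form \eqref{eqIndex}. They are functions $G_t(u,s)$ of the empirical mean $u$ and the state $s$. Assumptions 1, 3, and 4 of that paper give the following properties.\footnote{Assumption 3 of \cite{vial} is stated for $u\in(0,1)$ and is also applied at $u=0$ in the proofs there. We include the endpoints.}
\begin{enumerate}
\item[(V1)] $G_t(u,s)$ is nondecreasing in $t$ and $u$, and nonincreasing in $s$.
\item[(V2)] $G_t(u,s)\ge u$, and $s\,d(u,G_t(u,s))\ge\log(1+t\log^2t)$ whenever $G_t(u,s)<1$.
\item[(V3)] $\min\{s:G_t(u,s)\le v\}=o(t)$ whenever $0<u<v<1$.
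\end{enumerate}

\begin{cor}\label{corOldClass}
For every $G$ satisfying (V1)--(V3), there is a decision function $g$ such that, on every instance,
\[
R_n(\pi^a(g),\pi^m)-\tilde R_n(G)\to-\infty .
\]
If some suboptimal arm is not Bernoulli, then also $\limsup_nR_n(\pi^a(g),\pi^m)/\tilde R_n(G)<1$.
\end{cor}
\begin{proof}
See Appendix \ref{appOldClass}.
\end{proof}

The leader in Corollary \ref{corOldClass} gains by exploring less than $G$. Theorem \ref{thmMain} says something different, namely that the leader reproduces the allocation of the given policy. For that task, a bounded error is the best possible.

\begin{prop}\label{propSharp}
There is a two-armed instance on which, for $g=\texttt{UCB1}$, every one-bit scheme has $\limsup_n\E|T_2(n)-\tilde T_2(n)|\ge1/50$.
\end{prop}
\begin{proof}
See Appendix \ref{appSharp}.
\end{proof}

This lower bound concerns pull counts. It does not exclude cancellation in the difference of the expected regrets.

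\subsection{Uniform finite-horizon bound for the \texttt{UCB1} variant}\label{secUniform}

For a known horizon $n$, let $g^{(n)}_t(x)=\hat\mu_x+\sqrt{2\log(n)/s}$ for $x\in[0,1]^s$. The next result allows arbitrarily small gaps and several optimal arms.

\begin{thm}\label{thmUniform}
For all $K\ge2$, all $n\in\N$, and all distributions $\nu_1,\dots,\nu_K$ on $[0,1]$,
\[
R_n(\pi^a(g^{(n)}),\pi^m)\le\tilde R_n(g^{(n)})+85(K-1).
\]
\end{thm}
\begin{proof}[Proof sketch]
The leader overestimates the reward sum of arm $k$ by at most $4$. We pay for this error in advance, using an initial run of rewards of expected length at most $30/\Delta_k$. We then run the full-feedback policy with this run deleted, which leaves the law of the rewards unchanged. With high probability, the one-bit count exceeds the resulting count by at most the length of the run. Appendix \ref{appUniform} contains the full proof.
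\end{proof}

\begin{rem}
The proof uses the fact that $g^{(n)}_t$ does not vary with $t$. We do not know whether the regret difference in Theorem \ref{thmMain} is also $O(K)$ uniformly over instances.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lemBurn}}\label{appBurn}

Jensen's inequality gives $\Kinf(\nu,y)=0$ for $y<1$ with $y\le\mu(\nu)$. Hence Assumption \ref{assDiv} and Proposition \ref{propCode}(a) imply, in both games,
\begin{equation}\label{eqCrude}
\hat\mu_{k,s}\le g_t(H_{k,s})\le U_k(t,s)\le\hat\mu_{k,s}+\frac4s+\sqrt{\frac{\ell(t,s)}{c_0s}} .
\end{equation}
Put $\delta=\Delta_2/2$ and $y=\mu_1-\delta$, and define
\begin{align*}
\sigma_1&=\min\{t\in\N: g_t(H_{1,s})\ge y\ \text{ for all }s\},\\
\sigma_2&=\min\{m\in\N:|\hat\mu_{k,s}-\mu_k|\le s^{-1/3}\ \text{ for all $k$ and all }s\ge m\}.
\end{align*}
Hoeffding's inequality gives $\E\sigma_2\le1+2K\sum_s s\,e^{-2s^{1/3}}<\infty$.

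We next show $\E\sigma_1<\infty$. If $g_t(H_{1,s})<y$, then $\hat\mu_{1,s}<y$ and $s\Kinf(\hat\nu_{1,s},y)>\log f(t)-h(s)$. Since $\inf_tf(t)/t>0$, it follows that
\[
\sigma_1\le1+C\sum_{s\ge1}e^{h(s)}V_s,\qquad V_s=e^{s\Kinf(\hat\nu_{1,s},y)}\,1(\hat\mu_{1,s}<y).
\]
Let $Y_i=(1-X_{1,i})/(1-y)$, whose mean is some $\eta<1$. Let $P_j$ be the average of $\prod_{i\in I}Y_i$ over the $j$-element sets $I\subset[s]$. For $\lambda\in[0,1]$,
\[
\prod_{i=1}^s(1-\lambda+\lambda Y_i)=\sum_{j=0}^s\binom sj\lambda^j(1-\lambda)^{s-j}P_j\le\max_jP_j .
\]
Choose $\alpha>0$ with $(1-y)^{-\alpha}=e^{\delta^2}$. For $j\le\alpha s$ we have $P_j\le e^{s\delta^2}$, while $\P(\hat\mu_{1,s}<y)\le e^{-2s\delta^2}$. For $j>\alpha s$ we use $\E P_j=\eta^j$. Thus
\[
\E V_s\le e^{-s\delta^2}+\eta^{\alpha s}/(1-\eta).
\]
As $h(s)=o(s)$, we conclude that $\E\sigma_1<\infty$.

Now suppose arm $k\ge2$ is pulled from a state $s\ge\sigma_2$ at a time $t\ge\sigma_1$, $t>K$. Since $g_t$ is nondecreasing in $t$, the index of arm $1$ is at least $y$. By \eqref{eqCrude},
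\[
\delta\le s^{-1/3}+4/s+\sqrt{C\log(t)/s},
\]
which forces $s+1\le C'\log t$. Considering the last pull of $k$ up to any time $t$, we obtain
\[
N_k(t)\le\sigma_1+\sigma_2+C'\log t .
\]
Set $\sigma=4K(\sigma_1+\sigma_2)+C''$. Then \eqref{eqBurnA} holds for any $C_0\ge2C'$. If $C''$ is large, then $N_1(t-1)\ge t/2\ge\sigma_2$ for all $t\ge\sigma$. So \eqref{eqCrude} gives the first inequality of \eqref{eqBurnB} for a suitable $C_0$. Increasing $C''$ gives the second. \qed

\section{Proof of Lemma \ref{lemUpper}}\label{appUpper}

It suffices to treat a fixed $k\ge2$, since the bound weakens as $\gamma$ decreases. Take $\phi$ from Assumption \ref{assLin} for $(\nu_k,\mu_1)$, and $c$ from Proposition \ref{propCode}(b). Let $\kappa=\kappa_k$ and $\bar\phi=\sup\phi\in(0,\infty)$. Define
\[
W_s=\sum_{i\le s}\phi(X_{k,i}),\qquad\tau(b)=\min\{s\in\N:W_s>b\}\quad(b\ge0).
\]
The walk has drift $\kappa$. Let $\sigma'$ be the least $m\in\N$ such that $W_s\ge\kappa s/2$ for all $s\ge m$. Because $\int e^{-\phi}d\nu_k<\infty$, the Chernoff bound gives $\E\sigma'<\infty$. For all $b\ge0$,
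\begin{equation}\label{eqPassage}
b/\bar\phi<\tau(b)\le\sigma'+2b/\kappa+1,\qquad \E\tau(b)\le(b+\bar\phi)/\kappa .
\end{equation}
The first two inequalities hold pathwise. The last is Wald's identity, for deterministic $b$.

Let $\gamma=1/(4\bar\phi)$ and $b_n=\ell(n,\ceil{\gamma\log n})$. By Assumption \ref{assExplore}, $b_n\ge\frac12\log n$ for large $n$. For a constant $C_1\ge0$ to be chosen, set
\[
s=\tau\big(\max\{b_n+C_1,\ \bar\phi(\sigma+c)\}\big).
\]
The walk is at a record at $s$, and $s>\sigma+c$. Proposition \ref{propCode}(b) therefore provides $r\in(s-c,s]$ such that, by Assumption \ref{assLin},
\begin{equation}\label{eqCertificate}
rD(\hat\nu_{x'},\mu_1)\ge\sum_{i\le r}\phi(x_i')>b_n+C_1-c\qquad\text{for all }x'\sim H_{k,r}.
\end{equation}
We have $r>\sigma$. For large $n$ we also have $r>b_n/\bar\phi-c\ge\gamma\log n$, so $\ell(t,r)\le b_n$ for all $t\le n$.

Suppose that, in either game, arm $k$ is pulled from state $r$ at a time $t\le n$. Then $t>r>\sigma$, and Lemma \ref{lemBurn} gives
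\[
r\le C_0\log t,\qquad U_k(t,r)>y_t:=\mu_1-C_0t^{-1/3}>0 .
\]
Hence some $x'\sim H_{k,r}$ has $g_t(x')>y_t$; in the full-feedback game, $x'=H_{k,r}$. It follows that $rD(\hat\nu_{x'},y_t)\le b_n$. By the Lipschitz property,
\[
rD(\hat\nu_{x'},\mu_1)\le b_n+Ct^{-1/3}\log t\le b_n+C_2,
\]
where $C_2$ does not depend on $C_1$. For $C_1=C_2+c$, this contradicts \eqref{eqCertificate}.

Thus $N_k(n)\le r\le s$ in both games. Finally, \eqref{eqPassage} gives
\[
\E s\le\E\tau(b_n+C_1)+\E\big[\sigma'+2\bar\phi(\sigma+c)/\kappa+1\big]\le b_n/\kappa+C,
\]
as required. \qed

\section{Proof of Lemma \ref{lemLower}}\label{appLower}

Keep $\kappa$, $\phi$, and $W_s$ from Appendix \ref{appUpper}, and let $\xi_s=sD(\hat\nu_{k,s},\mu_1)-W_s$. Put
\[
b=\ell(\ceil{n/2},\ceil{C_0\log n})-1=\Theta(\log n),\qquad m=\ceil{2b/\kappa}.
\]
Let $\tau$ be the first $s\le m$ with $sD(\hat\nu_{k,s},\mu_1)\ge b$, or $m$ if there is none. We claim that, in both games and for large $n$,
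\begin{equation}\label{eqLowerPath}
N_k(n)\ge\tau-C\sigma .
\end{equation}
If $\sigma>\log n$, this holds because $\tau\le m=O(\log n)$. Otherwise, \eqref{eqBurnA} shows that each suboptimal arm has at most $C_0\log n$ pulls by time $n$. Arm $1$ is then pulled at some time $t\in[n/2,n]$, and $t\ge\sigma$. Let $s=N_k(t-1)\le C_0\log n$. By \eqref{eqBurnB},
\[
g_t(H_{k,s})\le U_k(t,s)<\mu_1+C_0t^{-1/3},
\]
so $sD(\hat\nu_{k,s},\mu_1+C_0t^{-1/3})>\ell(t,s)\ge b+1$. Replacing the second argument of $D$ by $\mu_1$ changes the left side by $O(n^{-1/3}\log n)$, which is less than $1$ for large $n$. Hence $\tau\le s\le N_k(n)$, and \eqref{eqLowerPath} follows.

It remains to bound $\E\tau$. By Wald's identity and the definition of $\tau$,
\[
\kappa\,\E\tau=\E W_\tau\ge b-\E\xi_\tau-\E(b-W_m)^+ .
\]
Since $D(\cdot,\mu_1)\le\Kinf(\cdot,\mu_1)\le\log\frac1{1-\mu_1}$, the time $\tau$ lies between $b/\log\frac1{1-\mu_1}$ and $m$. This range is covered by a bounded number of intervals $[m',2m']$, so $\E\xi_\tau=O(1)$ by Assumption \ref{assLin}. Next, $b\le\kappa m/2$ and the inequality $(z-a)^+\le z^2/(4a)$ for $a>0$ give
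\[
\E(b-W_m)^+\le\frac{\E(\kappa m-W_m)^2}{2\kappa m}=\frac{\mathrm{Var}\,\phi(X_{k,1})}{2\kappa}.
\]
The variance is finite, since $\phi$ is bounded above and $e^{-\phi}$ is integrable. Therefore $\E\tau\ge b/\kappa-C$, and \eqref{eqLowerPath} completes the proof. \qed

\section{Proof of Corollary \ref{corOldClass}}\label{appOldClass}

Fix an integer $m\ge3$. By (V1) and (V3), for large $n$ we have $G_n(i/m,\ceil{n/4})\le(i+1)/m$ for all $i\in[m-2]$. Then $G_n(u,\ceil{n/4})\le u+2/m$ for all $u\le1-2/m$. Letting $m$ grow slowly, we obtain a nonincreasing sequence $\epsilon_n\to0$, depending only on $G$, such that for large $n$,
\begin{equation}\label{eqEps}
G_n(u,\ceil{n/4})\le u+\epsilon_n\qquad\text{for all }u\le1-\epsilon_n .
\end{equation}
Enlarging $\epsilon_n$ preserves \eqref{eqEps}, so we may assume $\epsilon_n\ge(\log n)^{-1/3}$ for large $n$.

Fix an instance, and let $\Lambda=\sum_{k\ge2}\Delta_k/d(\mu_k,\mu_1)$. We claim that
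\begin{equation}\label{eqOldLower}
\tilde R_n(G)\ge(1-C\epsilon_n)\,\Lambda\log n\qquad\text{for large }n.
\end{equation}
Let $\gamma_0=1/(2\log\frac2{1-\mu_1})$. By Hoeffding's inequality, with probability $1-O(\epsilon_n)$ we have $|\hat\mu_{k,s}-\mu_k|\le\epsilon_n$ for all $k$ and all $s\ge\gamma_0\log n$. We work on this event.

If $\tilde T_1(n)\le n/2$, then $\sum_k\Delta_k\tilde T_k(n)\ge\Delta_2n/2\ge\Lambda\log n$. Otherwise, the last pull of arm $1$ occurs at a time $t>n/2$, from a state at least $\ceil{n/4}$. By (V1) and \eqref{eqEps}, all indices are then at most $\mu_1+2\epsilon_n\le(1+\mu_1)/2$. By (V2), the state $s$ of any arm $k\ge2$ at that time satisfies
\[
\hat\mu_{k,s}\le\mu_1+2\epsilon_n,\qquad s\,d(\hat\mu_{k,s},\mu_1+2\epsilon_n)\ge\log(n/2).
\]
This divergence is at most $\log\frac2{1-\mu_1}$, so $s\ge\gamma_0\log n$. Hence $\hat\mu_{k,s}\ge\mu_k-\epsilon_n$, and
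\[
s\ge\frac{\log(n/2)}{d(\mu_k-\epsilon_n,\mu_1+2\epsilon_n)}\ge\frac{(1-C\epsilon_n)\log n}{d(\mu_k,\mu_1)} .
\]
This proves \eqref{eqOldLower}.

Now define $g$ by $D=\Kinf$, $f(t)=t$, and $h(s)=\max_{r\le s}r\sqrt{\epsilon_r}$. Assumptions \ref{assExplore}--\ref{assLin} hold, and $h(\ceil{\gamma\log n})\ge\gamma\sqrt{\epsilon_n}\log n$ for large $n$. With $\Lambda^\star=\sum_{k\ge2}\Delta_k/\Kinf(\nu_k,\mu_1)$, Lemma \ref{lemUpper} gives
\[
R_n(\pi^a(g),\pi^m)\le(1-\gamma\sqrt{\epsilon_n})\,\Lambda^\star\log n+C .
\]
By Proposition \ref{propExamples}, $\Lambda^\star\le\Lambda$, strictly so if a suboptimal arm is not Bernoulli. Both claims follow from \eqref{eqOldLower}, since $\epsilon_n=o(\sqrt{\epsilon_n})$ and $\sqrt{\epsilon_n}\log n\to\infty$. \qed

\section{Proof of Theorem \ref{thmUniform}}\label{appUniform}

The two policies coincide if $n\le K$, so let $n>K$. Let arm $1$ be optimal, and fix an arm $k$ with $\Delta=\Delta_k>0$. It suffices to show $\Delta\,\E T_k(n)\le\Delta\,\E\tilde T_k(n)+85$.

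Put $\beta=\sqrt{2\log n}$ and $J_i(s)=\hat\mu_{i,s}+\beta/\sqrt s$. By Proposition \ref{propCode}(a), the one-bit index $\bar J_i(s)$ lies in $[J_i(s),J_i(s)+4/s]$. Let $S_s=\sum_{i\le s}X_{k,i}$, and define
\[
\theta=\mu_k+\Delta/6,\qquad\rho=\min\{s\in\N:s\theta-S_s>4\}.
\]
Wald's identity gives $\E\rho\le30/\Delta$. Form a new array by deleting the first $\rho$ rewards of arm $k$. Since $\rho$ is a stopping time, the new array has the same law as the old one. Let $S'_s=S_{\rho+s}-S_\rho$ and $J'_k(s)=S'_s/s+\beta/\sqrt s$. Let $T'_i(n)$ be the counts of the full-feedback policy on the new array, so that $\E T'_k(n)=\E\tilde T_k(n)$. Consider the events
\begin{align*}
\mathcal E&=\{J_1(s)\ge\mu_1\text{ and }\hat\mu_{k,s}\le\mu_k+\beta/\sqrt s\ \text{ for all }s\le n\},\\
\mathcal F&=\{S'_s\ge s\mu_k-\tfrac25\beta\sqrt s\ \text{ for all }s\le n\}.
\end{align*}

We claim that
\begin{equation}\label{eqShift}
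T_k(n)\le T'_k(n)+\rho\qquad\text{on }\mathcal E\cap\mathcal F.
\end{equation}
Suppose not, and let $y=\min_{1\le s<T_k(n)}\bar J_k(s)$. The one-bit policy pulled arm $k$ when its index was $y$. So each arm $i\ne k$ has a state $r_i\in[T_i(n)]$ with $J_i(r_i)\le y$. In particular, $y\ge\mu_1$.

Both sets of counts add up to $n$, so some $j\ne k$ has $T_j(n)<T'_j(n)$. The full-feedback policy therefore pulls $j$ from state $r_j$. At that moment, arm $k$ is in a state $s\in[T'_k(n)]$ with $J'_k(s)\le y$. On the other hand, $s+\rho<T_k(n)$, so $\bar J_k(s+\rho)\ge y$. These two facts give
\[
S'_s+\beta\sqrt s\le sy,\qquad S_\rho+S'_s+4+\beta\sqrt{s+\rho}\ge(s+\rho)y .
\]
On $\mathcal F$, the first inequality implies $\beta/(2\sqrt s)\le\frac56(y-\mu_k)$. Subtracting the first inequality from the second, we get
\[
S_\rho+4\ge\rho\Big(y-\frac{\beta}{2\sqrt s}\Big)\ge\rho\Big(\mu_k+\frac{y-\mu_k}6\Big)\ge\rho\theta .
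\]
This contradicts the definition of $\rho$ and proves \eqref{eqShift}.

We now bound the contribution of the other outcomes. By Hoeffding's inequality, $\P(\mathcal E^c)\le2n^{-3}$. On $\mathcal E$, a pull of $k$ from state $s\ge1$ in the one-bit game requires $\Delta\le2\beta/\sqrt s+4/s$. Hence $\Delta T_k(n)\le2\beta\sqrt n+5$ on $\mathcal E$.

To bound $\P(\mathcal F^c)$, note that for $s\in[m,2m]$, concavity of the square root gives
\[
\tfrac25\beta\sqrt s\ge u+vs,\qquad\text{where }\ v=\frac{2\beta}{5(1+\sqrt2)\sqrt m},\quad u=\sqrt2\,mv .
\]
By Hoeffding's lemma, $\exp(8v(s\mu_k-S'_s-vs))$ is a supermartingale. So the probability that $s\mu_k-S'_s\ge u+vs$ for some $s$ is at most $e^{-8uv}\le n^{-0.62}$. A union bound over dyadic $m$ gives $\P(\mathcal F^c)\le(1+\log_2n)n^{-0.62}$. Altogether,
\[
\Delta\,\E T_k(n)\le\Delta\,\E\tilde T_k(n)+30+2n^{-2}+(1+\log_2n)\,n^{-0.62}\big(2\sqrt{2n\log n}+5\big).
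\]
Expand the last product and apply $L^ae^{-bL}\le(a/(be))^a$ with $L=\log n$. Its four terms are at most $40.3$, $3.6$, $4.3$, and $5$. The total excess is therefore less than $85$. \qed

\section{Proof of Proposition \ref{propExamples}}\label{appExamples}

Assumptions \ref{assExplore} and \ref{assSlow} are clear from the table.

For Assumption \ref{assDiv}, let $\mu=\mu(\nu)<y<1$ and take $\lambda=1-\mu/y$ in \eqref{eqKinf}. The integrand is strictly concave in $z$. It equals $\log\frac{1-\mu}{1-y}$ at $z=0$ and $\log\frac\mu y$ at $z=1$. Thus $\Kinf(\nu,y)\ge d(\mu,y)$, strictly so unless $\nu$ is Bernoulli. With Pinsker's inequality $d(\mu,y)\ge2(y-\mu)^2$, this gives the required bounds on each $D$. For $y<y'<1$, comparing integrands shows
\[
0\le\Kinf(\nu,y')-\Kinf(\nu,y)\le\log\frac{1-y}{1-y'} .
\]
Also $0\le\partial_yd(\mu,y)\le1/(1-y)$ for $y>\mu$. Monotonicity and the Lipschitz property follow, and they are evident for the quadratics.

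We turn to Assumption \ref{assLin}. In the first four rows, $D(\nu',y)=\chi(\mu(\nu'))$, where $\chi$ is convex and bounded on $[0,1]$ and smooth on $(0,y)$. Let $\phi$ be its tangent line at $\mu\in(0,y)$. Then $0\le\chi(u)-\phi(u)\le C(u-\mu)^2$ on $[0,1]$. Hence $\xi_s\le C(\sum_{i\le s}(X_i-\mu))^2/s$, and Doob's $L^2$ inequality gives the assumption.

For $\Kinf$, the relevant variables may have infinite variance. We use the following bound instead.

\begin{prop}\label{propExcess}
Let $Z_1,Z_2,\dots$ be i.i.d.\ and nonnegative with $\E Z_1\le1$, and let $F_s(\theta)=\sum_{i\le s}\log(1-\theta+\theta Z_i)$. Then $\E\max_{m\le s\le2m}\sup_{\theta\in[0,1]}F_s(\theta)$ is bounded by an absolute constant.
\end{prop}
\begin{proof}
Fix $\theta\le1/2$. Let $w=1-\theta+\theta Z_1\ge1/2$ and $u(\theta)=-m\,\E\log w\ge0$. We first show
\begin{equation}\label{eqTwoRegimes}
\E\max_{m\le s\le2m}F_s(\theta)^+\le\min\big\{4\sqrt{u(\theta)},\ 2e^{-u(\theta)/8}\big\}.
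\end{equation}
We drop $\theta$ from the notation. For $z>0$, let $T$ be the first $s$ with $F_s\ge z$, capped at $2m$. Since $e^{F_s}$ is a supermartingale, optional stopping and Wald's identity give
\[
\frac{z^2}2\,\P\Big(\max_{s\le2m}F_s\ge z\Big)\le\E\big[e^{F_T}-1-F_T\big]\le2u .
\]
Integrating $\min\{1,4u/z^2\}$ over $z$ gives the first bound in \eqref{eqTwoRegimes}.

For the second, put $v=\sqrt w\ge1/\sqrt2$. From $\log v\ge1-1/v$ we get
\[
w-1-\log w\le(1+2/v)(v-1)^2\le4(v-1)^2 .
\]
Therefore
\[
v=1+\tfrac12(w-1)-\tfrac12(v-1)^2\le1+\tfrac38(w-1)+\tfrac18\log w,
\]
and $\E v\le e^{-u/(8m)}$. The maximal inequality for the supermartingale $e^{F_s/2}$, started at $s=m$, gives $\P(\sup_{s\ge m}F_s\ge z)\le e^{-u/8-z/2}$. Integrating proves \eqref{eqTwoRegimes}.

Each $F_s$ is concave in $\theta$ and vanishes at $0$. So $F_s(\theta)\le2F_s(2^{-j})^+$ for $\theta\in[2^{-j},2^{1-j}]$. With $u_j=u(2^{-j})$, the expectation in the proposition is thus at most
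\[
2\sum_{j\ge1}\min\big\{4\sqrt{u_j},\ 2e^{-u_j/8}\big\}.
\]
The function $u$ is convex and vanishes at $0$, so $u_{j+1}\le u_j/2$. Each interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, therefore contains at most one of the $u_j$. The sum is bounded by an absolute constant.
\end{proof}

Now let $0<\mu(\nu)<y<1$, $X\sim\nu$, and $B_\lambda(z)=1-\lambda+\lambda\frac{1-z}{1-y}$. The function $\lambda\mapsto\E\log B_\lambda(X)$ is upper semicontinuous by Fatou's lemma, so it has a maximizer $\lambda^*$. Since $\Kinf(\nu,y)>0$, we have $\lambda^*>0$. By \eqref{eqKinf}, $\phi=\log B_{\lambda^*}$ has the supporting property in Assumption \ref{assLin}. We check that $\phi$ is admissible and that
\begin{equation}\label{eqKKT}
\E\big[B_\lambda(X)/B_{\lambda^*}(X)\big]\le1\qquad\text{for }\lambda\in\{0,1\}.
\end{equation}

If $\lambda^*<1$, then $\phi(z)$ is a constant plus $\log(1-az)$ for some $a\in(0,1)$, so its coefficients decay geometrically. The first-order condition at $\lambda^*$ gives \eqref{eqKKT} with equality.

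If $\lambda^*=1$, then $\phi(z)=\log\frac{1-z}{1-y}$ and $B_1(X)>0$ almost surely. By optimality,
\[
\E\big[\theta^{-1}\log(1-\theta+\theta/B_1(X))\big]\le0\qquad\text{for }\theta\in(0,1/2].
\]
Monotone convergence as $\theta\downarrow0$ gives $\E[1/B_1(X)]\le1$, which proves \eqref{eqKKT}.

The case $\lambda=0$ of \eqref{eqKKT} says that $\int e^{-\phi}d\nu\le1$. Finally, every $B_\lambda/B_{\lambda^*}$ has the form $1-\theta+\theta Z$, where $\theta\in[0,1]$ and $Z$ is one of the two ratios in \eqref{eqKKT}. So $\xi_s$ is the larger of two suprema covered by Proposition \ref{propExcess}. \qed

\section{Proof of Proposition \ref{propCode}}\label{appCode}

Fix a channel and omit its subscript. The counter rises only when it is below $\Psi$, and $\Psi$ is nondecreasing. Hence
\begin{equation}\label{eqCounter}
Q(s)\le\Psi(s)+p\ \text{ for all }s,\qquad \Psi(s)\le Q(s)\ \text{ at every slot with }M_s=0 .
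\end{equation}

(a) Suppose $\psi\le1$. Then $\Psi$ grows by at most $p$ up to the first slot and between consecutive slots. By induction, $\Psi(s)\le Q(s)$ at every slot, whichever bit is sent. Thus $|\Psi(s)-Q(s)|\le p$ for all $s$. Equivalent histories have the same counter, so their sums differ by at most $2p$. For channel $2j-1$, this is at most $4(2j-1)^2$.

(b) If $\phi$ is a power series, take $r=s$ and any integer $c\ge1+16\sum_jj^2|a_j|$, and apply (a).

Otherwise, let $a=\log\frac1{1-y}$, choose an integer $j\ge3a$, and consider channel $2j$. Then $W_r=ar-j\Psi(r)$. Suppose $s\ge2p$ and $W_s=\max_{0\le r\le s}W_r$; in particular, $\Psi(s)<\infty$. The interval $(s-2p,s]$ contains two slots, and we claim that one of them carries a $0$.

If not, let $s_0$ be the last slot before $s$ that carries a $0$, with $s_0=0$ if there is none. Let $m\ge2$ be the number of slots in $(s_0,s]$, so that $s-s_0<(m+1)p\le3(m-1)p$. All these slots carry a $1$. Applying \eqref{eqMessage} at the last of them gives
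\[
\Psi(s)>Q(s_0)+(m-1)p\ge\Psi(s_0)+(s-s_0)/3 .
\]
Hence $W_s-W_{s_0}<(a-j/3)(s-s_0)\le0$, a contradiction.

So there is a slot $r\in(s-2p,s]$ with $M_r=0$. For any $x'\sim(x_1,\dots,x_r)$, \eqref{eqCounter} gives $\sum_{i\le r}\psi(x_i')\le Q(r)\le\Psi(r)+p$. Since $\phi\le a$,
\[
\sum_{i\le r}\phi(x_i')\ge W_r-jp\ge W_s-2pa-jp .
\]
Any integer $c\ge(2+2a+j)p$ therefore works. \qed

\section{Proof of Proposition \ref{propSharp}}\label{appSharp}

Let arm $1$ always pay $0.9$, and let $\nu_2$ be uniform on $\{0.1,0.2,0.3\}$. Define $z_i=0.9-X_{2,i}$, $\bar z_s=s^{-1}\sum_{i\le s}z_i$, and $v_s=s\bar z_s^2/2\in[0.18s,0.32s]$. The sequence $v_s$ is increasing, because
\[
2(s+1)(v_{s+1}-v_s)=s\bar z_s(2z_{s+1}-\bar z_s)+z_{s+1}^2>0 .
\]
Let $\tilde\theta_s$ and $\theta_s$ be the times of the $(s+1)$-th pull of arm $2$ under \texttt{UCB1} and under the one-bit scheme. The latter may be infinite.

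When arm $2$ is in state $r$ at time $t$, the \texttt{UCB1} indices of arms $1$ and $2$ are
\[
0.9+\sqrt{2\log(t)/(t-1-r)}\qquad\text{and}\qquad0.9+\sqrt{2/r}\,\big(\sqrt{\log t}-\sqrt{v_r}\big).
\]
Thus $\log\tilde\theta_s\ge v_s$. Conversely, arm $2$ is chosen from any state $r\le s$ if
\[
1-\sqrt{v_s/\log t}>\sqrt{s/(t-1-s)} .
\]
When $\log t\ge v_s+0.01$, the left side is at least of order $1/s$ and the right side is exponentially small in $s$. Hence there is a deterministic $s_0$ such that
\[
v_s\le\log\tilde\theta_s\le v_s+0.02\qquad\text{for all }s\ge s_0 .
\]

Fix $s\ge s_0$ and condition on $X_{2,1},\dots,X_{2,s-1}$. The three values of $X_{2,s}$ give values of $v_s$ at least $0.06$ apart, and hence values of $\log\tilde\theta_s$ at least $0.04$ apart. But $\theta_s$ depends on $X_{2,s}$ only through one bit, so two of the three values give the same $\theta_s$. Therefore
\[
\P\big(|\log\theta_s-\log\tilde\theta_s|\ge0.02\big)\ge1/3 .
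\]

Now $|T_2(n)-\tilde T_2(n)|=\sum_{s\ge0}|1(\theta_s\le n)-1(\tilde\theta_s\le n)|$. For large $N$ and $s_0\le s\le3\log N$, we have $e^{0.02}\tilde\theta_s\le N$. Using $\sum_{n=a}^{b-1}1/n\ge\log(b/a)$, we obtain
\[
\sum_{n=1}^N\frac{\E|T_2(n)-\tilde T_2(n)|}{n}\ge\frac{0.02}{3}\,\big(3\log N-s_0\big).
\]
Dividing by $\log N$ and letting $N\to\infty$ proves the claim. \qed

\end{document}
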